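# How Many Parameters Must Stochastic Quadrature Read?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic quadrature estimates the partition function of an undirected graphical model from randomly chosen entries of its parameter vector. We determine how many entries have to be read. For $m$ bounded potentials of order $r$ on a structure of bounded degree, $\mathcal O(m^2/\epsilon^2)$ reads suffice for relative error $\epsilon$. This holds for arbitrary state spaces, every treewidth and every fixed temperature. The estimator is unbiased and chooses its positions in advance. The best general bound we know from existing methods is $\mathcal O(m^{r+1}/\epsilon^{2r})$. Our rate is optimal on every structure: if the $d$ parameters form tables of equal size, the number of reads needed is $\Theta(\min\{d,m^2/\epsilon^2\})$. In contrast, any estimator based on the independent realizable index tuples of Piatkowski and Morik can require exponentially many samples. Our bounds count reads; the arithmetic remains exponential.

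## 1 INTRODUCTION

When variables have many states, the parameter vector of a graphical model can be too long to inspect. For continuous variables, the potentials may only be available through point evaluations. The stochastic Clenshaw-Curtis quadrature (SCCQ) of Piatkowski and Morik (2016, 2018) is attractive here, because each sample touches a few parameters at a cost independent of the state spaces. However, the sample size in its error bound is exponential in a polynomial degree that grows with the parameter norm. This leaves a basic question open: *how many parameters must be read to approximate the partition function?*

Existing answers depend on the structure or on the temperature. On chains with $m$ bounded potentials, particle filters use $\mathcal O(m^2/\epsilon^2)$ evaluations (Cérou et al., 2011), and there are variants for recursively decomposed models (Lindsten et al., 2017). Annealing reaches nearly the same cost when a nearly linear-time sampler is available, as at high temperature (Štefankovič et al., 2009; Guo et al., 2026). Subsampling the vertices of a dense model gives a much coarser, additive approximation to the free energy (Jain et al., 2018).

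For general structures at low temperature, the best approach we know draws states for each vertex and evaluates each potential on all their combinations. It underlies particle belief propagation (Ihler and McAllester, 2009), tensor Monte Carlo (Aitchison, 2019) and product-form estimators (Kuntz et al., 2022). It costs $\mathcal O(m^3/\epsilon^4)$ reads for pairwise models and $\mathcal O(m^{r+1}/\epsilon^{2r})$ for order $r$.

We show that treewidth, order and phase transitions have no effect on the optimal rate. Our results are:

- An unbiased, non-adaptive estimator needs only $\mathcal O(m^2/\epsilon^2)$ reads (Theorem 1). The same positions serve marginal inference and approximate maximum-likelihood (ML) estimation.
- No adaptive algorithm improves this rate, on any structure (Theorem 2). On a cold grid, a single marginal is equally expensive (Theorem 3).
- On some pairwise models of degree six, every estimator based on SCCQ samples needs $2^{\Omega(m)}$ of them (Theorem 4).

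The construction combines hypergraph regularization by random vertices (Ishigami, 2006) with a polymer expansion in the spirit of Kotecký and Preiss (1986). Such expansions normally need a small parameter in the model. We expand around a coarse copy of the model learned from $\mathcal O(m)$ reads, so that the small parameter is the accuracy of the copy.

## 2 NOTATION AND BACKGROUND

We write $[k]=\{1,\dots,k\}$. All functions are measurable. Implied constants depend only on the parameters $r,\Delta,\beta$ defined next.

**Graphical Models:** Each of the $n$ vertices $v\in V$ has a state space $\mathcal X_v$ and a probability measure $\nu_v$ from which we can sample. For $U\subseteq V$, the products are $\mathcal X_U$ and $\nu_U$, and $\nu=\nu_V$. The structure is a family $\mathcal C$ of $m$ nonempty subsets of $V$, called cliques. Two vertices are adjacent if they share a clique. Each clique has a table $\theta_C:\mathcal X_C\to\mathbb R$ and a factor $f_C=\exp\theta_C$. The partition function is

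$$Z=\int\prod_{C\in\mathcal C}f_C(x_C)\,\mathrm d\nu(x).$$

For finite state spaces and uniform $\nu$, this is the usual partition function divided by $|\mathcal X_V|$. The table entries are then the $d=\sum_C|\mathcal X_C|$ overcomplete parameters.

In an *$(r,\Delta,\beta)$-model*, cliques have at most $r$ vertices, each vertex lies in between $1$ and $\Delta$ cliques, and $-\beta\le\theta_C\le0$ with $\beta>0$. Any known range of length $\beta$ can be shifted to this one. For every $U\subseteq V$,

$$\int\prod_{C\cap U=\emptyset}f_C\,\mathrm d\nu\le e^{\beta\Delta|U|}Z.\tag{1}$$

**Reads:** An algorithm knows the structure, $\nu$ and $\beta$. A *read* at position $(C,x_C)$ returns $\theta_C(x_C)$. The algorithm is *non-adaptive* if its positions do not depend on $\theta$.

**Product-Form Quadrature:** A *grid of width $D$* on $U$ is the random measure $\mu_U=\bigotimes_{v\in U}\mu_v$, where the $\mu_v$ are independent empirical measures of $D$ draws from $\nu_v$. The product-form estimator $\int\prod_Cf_C\,\mathrm d\mu_V$ is unbiased and uses at most $mD^r$ reads.

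Two random grid points use the same draw at each vertex independently with probability $1/D$. Dropping the factors at those vertices from one of the two points and applying (1) bounds the second moment by $(1+e^{\beta\Delta}/D)^nZ^2$. Taking $D$ of order $m/\epsilon^2$ gives the bound quoted in the introduction.

**Box Norms:** For $|S|=s\ge1$, a product probability measure $\mu$ on $\mathcal X_S$, and $g:\mathcal X_S\to[-1,1]$, put

$$\|g\|_\mu^{2^s}=\iint\prod_{T\subseteq S}g(x_T,y_{S\setminus T})\,\mathrm d\mu(x)\,\mathrm d\mu(y).$$

This quantity is nonnegative. Suppose that, for each $v\in S$, the function $u_v:\mathcal X_S\to[0,1]$ does not depend on $x_v$. Then $s$ applications of Cauchy-Schwarz give the standard inequality (see Gowers, 2007)

$$\Big|\int g\prod_{v\in S}u_v\,\mathrm d\mu\Big|\le\|g\|_\mu.\tag{2}$$

If $\mu$ is a grid of width $D$, then $x$ and $y$ use different draws in all coordinates, except with probability at most $s/D$. Hence

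$$\mathbb E\|g\|_\mu^{2^s}\le\|g\|_{\nu_S}^{2^s}+s/D.\tag{3}$$

## 3 LANDMARK QUADRATURE

We replace one wide grid by $N$ grids of constant width. To combine states from different grids without reading their joint entries, we describe each state by its interaction with a few shared *landmark* states. These descriptions are used to simulate the missing entries. The simulation error is then removed exactly in expectation, one connected region at a time, with each region evaluated inside a single grid. Cliques can share several vertices, so we need descriptions for tuples of states as well.

**Two-Valued Factors:** Add to each clique a private vertex with state $u$ uniform on $[0,1]$. Replace $f_C$ by the factor that equals $1$ if $u\le(f_C-e^{-\beta})/(1-e^{-\beta})$ and equals $e^{-\beta}$ otherwise. Pad each clique to size $r+1$ with further private vertices that its factor ignores. This preserves $Z$, $\Delta$ and $\beta$, and each new read costs one old read.

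Until Theorem 1, $r$ and $n$ refer to the modified model. Its cliques are distinct, have exactly $r$ vertices, and carry factors with values in $\{e^{-\beta},1\}$.

### 3.1 LABELING THE FACES

A *face* is a nonempty subset of a clique, and $\mathcal K$ is the set of all faces. The *facets* of $S$ are its subsets of size $|S|-1$. The next lemma is a version of Ishigami's (2006) regularization. We prove the form that we need.

**Lemma 1 (Landmark Features)** *For $s,M\in\mathbb N$ and $\alpha>0$, there are constants $M',D_0$ and a randomized procedure with the following properties. Its input is a function $\ell:\mathcal X_S\to\Sigma$ with $|S|=s$ and $|\Sigma|\le M$.*

1. *For each facet $T$, it returns a feature $\psi_T$ on $\mathcal X_T$ with values in a set of size at most $M'$. It also returns a distribution $P(\cdot\mid b)$ on $\Sigma$ for every tuple $b$ of feature values.*
2. *Running the procedure, or evaluating a feature, takes at most $M'$ evaluations of $\ell$, at points that do not depend on $\ell$.*
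3. *If $\mu$ is an independent grid of width $D\ge D_0$, the residuals $R_a(x)=\mathbf 1\{\ell(x)=a\}-P(a\mid(\psi_T(x_T))_T)$ satisfy*
$$\mathbb E\Big(\sum_{a\in\Sigma}\|R_a\|_\mu\Big)^2\le\alpha.$$

**Proof.** Draw landmarks $z^1,z^2,\dots$ independently from $\nu_S$. Let $\psi^t_T(x_T)$ list the values $\ell(y)$ over all choices

$$y_v\in\{x_v,z_v^1,\dots,z_v^t\}\ \ (v\in T),\qquad y_v\in\{z_v^1,\dots,z_v^t\}\ \ (v\in S\setminus T).$$

Write $\Psi^t=(\psi_T^t)_T$ and call its level sets cells. The procedure picks $t$ uniformly from $[t_0]$ and returns these features. It then draws $n_0$ fresh points from $\nu_S$. It takes $P(\cdot\mid b)$ to be the empirical distribution of $\ell$ over the points in cell $b$, or the uniform distribution if there are none. Properties 1 and 2 hold with $M'$ depending on $s,M,t_0,n_0$.

Fix $a$ and let $g=\mathbf 1\{\ell=a\}$. For fixed landmarks, let $g_t$ be the conditional expectation of $g$ given $\Psi^t$, set to zero on null cells. The partitions are nested, so $\sum_t\|g_{t+1}-g_t\|_{L^2}^2\le1$. Since $z^{t+1}$ is independent of $g_t$,

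$$\mathbb E\|g-g_t\|_{\nu_S}^{2^s}=\mathbb E\int(g-g_t)(x)\prod_{T\subsetneq S}(g-g_t)(x_T,z^{t+1}_{S\setminus T})\,\mathrm d\nu_S(x).$$

For $T\subsetneq S$, the values of $\ell$ and $\Psi^t$ at $(x_T,z^{t+1}_{S\setminus T})$ can be read off $\Psi^{t+1}(x)$. For fixed landmarks, the product is therefore a function of $\Psi^{t+1}(x)$, bounded by $1$ in absolute value. We may thus replace the first factor by $g_{t+1}-g_t$. Averaging over $t\in[t_0]$ bounds the left side by $t_0^{-1/2}$.

The number of cells is at most some $J=J(s,M,t_0)$. If $k$ fresh points fall in a cell, the mean squared error of $P(a\mid\cdot)$ on that cell is at most $1/(k+1)$. For a cell of mass $\pi>0$, we have $\mathbb E[1/(k+1)]\le1/(n_0\pi)$. Therefore $\mathbb E\|R_a-(g-g_t)\|_{L^1}\le\sqrt{J/n_0}$.

Exchanging the $2^s$ factors of the box norm one at a time and using (3), we get

$$\mathbb E\|R_a\|_\mu^{2^s}\le t_0^{-1/2}+2^s\sqrt{J/n_0}+s/D.$$

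Choose $t_0$, and then $n_0$ and $D_0$, so that this is at most $(\alpha/M^2)^{2^{s-1}}$. Jensen's inequality gives $\mathbb E\|R_a\|_\mu^2\le\alpha/M^2$, and Minkowski's inequality gives property 3. ∎

Put $h=r\Delta2^r$. Fix $\eta\in(0,1)$ so small that

$$\lambda:=2^he^{\beta\Delta}\eta^{1/(2r^3\Delta^2)}\quad\text{satisfies}\quad 4^h(r\Delta)^2\lambda\le\tfrac12.\tag{4}$$

**Definition 1 (Labels)** *For cliques, let $\ell_C=f_C$, and put $M_r=2$. For $s=r,\dots,1$, apply Lemma 1 to $\ell_S$ for every face $S$ of size $s$, using fresh randomness, $M=M_s$ and $\alpha=\eta M_s^{-2h}$. Denote the results by $\psi_{S,T}$, $P_S$ and $R_{S,a}$. If $s>1$, give each face $T$ of size $s-1$ the label*

$$\ell_T=(\psi_{S,T}:S\supset T,\ |S|=s),$$

*and let $M_{s-1}\ge M_s$ bound the sizes of these label sets.*

At most $r\Delta$ faces contribute to a label. Hence all $M_s$ can be chosen to depend only on $r,\Delta,\beta$, and evaluating a label costs $\mathcal O(1)$ non-adaptive reads. We fix $D$ as the largest of the $r$ values of $D_0$.

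Let $\partial S$ be the set of nonempty facets of $S$. The labels on $\partial S$ contain the features on which $P_S$ depends. For any assignment $\xi$ of labels to faces, we may therefore write $P_S(\xi_S\mid\xi_{\partial S})$.

### 3.2 THE ESTIMATOR

A *complex* is a set of faces closed under taking nonempty subsets. An *antichain* is a set $A$ of faces none of which contains another. We write $\langle A\rangle$ for the complex it generates and $V(A)$ for the union of its faces. Joining faces that intersect splits $A$ into connected pieces. Their vertex sets are the *components* of $A$, and $\Pi(A)$ is the set of components. The empty antichain is allowed.

**Definition 2 (Hybrid Weights)** *For a complex $\mathcal E$ and an antichain $A$, let*

$$W_{\mathcal E}(x)=\sum_\xi\ \prod_{C\in\mathcal C}\xi_C\prod_{S\in\mathcal E}\mathbf 1\{\xi_S=\ell_S(x_S)\}\prod_{S\in\mathcal K\setminus\mathcal E}P_S(\xi_S\mid\xi_{\partial S}),$$

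$$W^A=\sum_{B\subseteq A}(-1)^{|B|}W_{\langle A\rangle\setminus B}.$$

Thus $W_{\mathcal E}$ is the expected product of the clique labels in a directed model. Faces in $\mathcal E$ receive their true labels, and the others are simulated in order of increasing size. In particular, $W_{\mathcal K}=\prod_Cf_C$. The correction $W^A$ depends on $x$ only through the true labels of the faces in $\langle A\rangle$.

> **Algorithm 1: Landmark Quadrature**
>
> **input** read access to $\theta$, number of grids $N$
> **output** estimate $\hat Z$
>
> 1. Construct the labels and the distributions $P_S$ of Definition 1.
> 2. Draw independent grids $\mu^1_V,\dots,\mu^N_V$ of width $D$.
> 3. Evaluate each $\ell_S$ on the support of each $\mu^j_S$.
> 4. With $\hat\nu_\gamma=\frac1N\sum_{j=1}^N\mu^j_\gamma$ for $\gamma\subseteq V$, return
> $$\hat Z=\sum_{A\text{ antichain}}\int W^A\,\mathrm d\bigotimes_{\gamma\in\Pi(A)}\hat\nu_\gamma.$$

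In step 4, each component takes all of its states from one grid. Every face of $\langle A\rangle$ lies in one component, so step 4 needs no further reads.

We now separate the fluctuations of $\hat Z$, much as in the decomposition of Hoeffding (1948). Let $\mathcal K_{-U}$ be the complex of faces disjoint from $U$.

**Lemma 2 (Resummation)** *For an antichain $A$ with $U=V(A)$, put*

$$G_A(x_U)=\sum_{B\subseteq A}(-1)^{|B|}\int W_{(\langle A\rangle\setminus B)\cup\mathcal K_{-U}}\,\mathrm d\nu_{V\setminus U},\qquad F_A=\int G_A\,\mathrm d\bigotimes_{\gamma\in\Pi(A)}(\hat\nu_\gamma-\nu_\gamma).$$

*Then $\hat Z=\sum_AF_A$ and $F_\emptyset=Z$.*

**Proof.** Every function $w$ on the subcomplexes of a complex $\mathcal F$ satisfies the Möbius identity

$$\sum_{\substack{A'\subseteq\mathcal F\\ \text{antichain}}}\ \sum_{B'\subseteq A'}(-1)^{|B'|}w(\langle A'\rangle\setminus B')=w(\mathcal F).\tag{5}$$

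Indeed, the pairs $(A',B')$ with $\langle A'\rangle\setminus B'=\mathcal E$ correspond bijectively to the sets $B'$ of minimal elements of $\mathcal F\setminus\mathcal E$. Their signs cancel unless $\mathcal E=\mathcal F$.

In step 4, write $\hat\nu_\gamma=(\hat\nu_\gamma-\nu_\gamma)+\nu_\gamma$ and expand. Each term splits the antichain into a part $A$ whose components receive the first summand and a part $A'$ whose components receive the second. Every pair of antichains with disjoint vertex sets occurs exactly once. For fixed $A$, identity (5) with $\mathcal F=\mathcal K_{-U}$ gives

$$\sum_{A'}W^{A\cup A'}=\sum_{B\subseteq A}(-1)^{|B|}W_{(\langle A\rangle\setminus B)\cup\mathcal K_{-U}}.$$

Integration yields $F_A$. Finally, $F_\emptyset=\int W_{\mathcal K}\,\mathrm d\nu=Z$. ∎

### 3.3 BOUNDING THE VARIANCE

All cliques away from $V(A)$ carry their true factors in $G_A$. This lets us compare $F_A$ with $Z$ through (1), without any decay of correlations.

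**Lemma 3 (Small Corrections)** *For every antichain $A$,*

$$\mathbb EF_A^2\le Z^2N^{-|\Pi(A)|}\lambda^{2|V(A)|}.$$

**Proof.** Let $U=V(A)$ and $\Pi(A)=\{\gamma_1,\dots,\gamma_k\}$.

*Reduction to one grid.* Condition on step 1 of the algorithm. Then $F_A$ is the average, over $(j_1,\dots,j_k)\in[N]^k$, of

$$\int G_A\,\mathrm d\bigotimes_{i=1}^k(\mu^{j_i}_{\gamma_i}-\nu_{\gamma_i}).$$

These terms are identically distributed and pairwise orthogonal, because the measures $\mu^j_{\gamma_i}$ are independent with means $\nu_{\gamma_i}$. The term with all $j_i=1$ arises from $\int G_A\,\mathrm d\mu_U^1$ by centering in each $\mu^1_{\gamma_i}$. Each centering is an orthogonal projection in $L^2$. Hence

$$\mathbb EF_A^2\le N^{-k}\,\mathbb E\Big(\int G_A\,\mathrm d\mu^1_U\Big)^2.\tag{6}$$

*Separated faces.* Choose a maximal $I\subseteq A$ such that no clique meets two members of $I$. The cliques meeting a given member cover at most $r^2\Delta$ vertices. By maximality, every face of $A$ contains such a vertex for some member of $I$. The faces through one vertex cover at most $r\Delta$ vertices. Therefore $|U|\le r^3\Delta^2|I|$.

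For $S\in I$, put

$$e_S=M_{|S|}^h\sum_a\|R_{S,a}\|_{\mu_S^1}.$$

By Definition 1, $\mathbb Ee_S^2\le\eta$. The variable $e_S$ depends only on $\mu^1_S$ and on the randomness used at faces containing $S$. Members of $I$ are disjoint, and no face contains two of them. So the $e_S$ are independent.

*Factorization.* Fix $B_0\subseteq A\setminus I$ and let

$$\mathcal E=(\langle A\rangle\setminus B_0)\cup\mathcal K_{-U},\qquad Y=\sum_{B\subseteq I}(-1)^{|B|}W_{\mathcal E\setminus B}.$$

Each $S\in I$ is maximal in $\mathcal E$, and its proper subfaces lie in $\mathcal E\setminus I$. For $T\notin\mathcal E$, represent $P_T$ by an independent random map $\omega_T$ with $\omega_T(b)\sim P_T(\cdot\mid b)$. Definition 2 gives

$$Y(x)=\mathbb E_\omega\sum_{(a_S)_{S\in I}}\ \prod_{S\in I}R_{S,a_S}(x_S)\prod_{C\in\mathcal C}\xi_C,\tag{7}$$

where $\xi_T=a_T$ on $I$, $\xi_T=\ell_T(x_T)$ on $\mathcal E\setminus I$, and $\xi_T=\omega_T(\xi_{\partial T})$ elsewhere. For fixed $\omega$, induction on $|T|$ shows that $\xi_T$ depends only on $x_T$ and on those $a_S$ with $S\subseteq T$.

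Fix $\omega$ and all coordinates of $x$ outside $V(I)$. Since no clique meets two members of $I$,

$$\prod_C\xi_C=\Phi_0\prod_{S\in I}\Phi_S(a_S,x_S).$$

Here $\Phi_S$ is the product over the cliques meeting $S$. The remaining product $\Phi_0$ is a constant with $0\le\Phi_0\le\prod_{C\cap U=\emptyset}f_C(x_C)$.

*One face.* Let $\mathcal N_S$ consist of the faces $T$ that lie in a clique meeting $S$ and satisfy $|T|\ge|S|$ and $T\not\supseteq S$. There are at most $h$ of them, each with at most $M_{|S|}$ possible labels. For each of them, $\xi_T$ is now a function of $x_{S\cap T}$ alone, and $S\cap T\ne S$.

We claim that $a_S$ and $\xi_{\mathcal N_S}$ determine $\Phi_S$. A face that strictly contains $S$ lies outside $\mathcal E$, so its label is determined by the labels of its facets. Each of these facets contains $S$ or belongs to $\mathcal N_S$. By induction on size, $a_S$ and $\xi_{\mathcal N_S}$ determine the labels of all faces containing $S$. Every clique meeting $S$ contains $S$ or belongs to $\mathcal N_S$, which proves the claim.

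Consequently, $\Phi_S(a,\cdot)$ is a combination of at most $M_{|S|}^h$ indicators $\mathbf 1\{\xi_{\mathcal N_S}=b\}$, with coefficients in $[0,1]$. Each indicator is a product of functions that each omit a coordinate of $S$. By (2),

$$\Big|\sum_a\int R_{S,a}\,\Phi_S(a,\cdot)\,\mathrm d\mu_S^1\Big|\le e_S.$$

*Conclusion.* Integrate (7) against $\mu_U^1\otimes\nu_{V\setminus U}$, starting with the coordinates in $V(I)$, and apply (1) to the bound on $\Phi_0$. Then sum over the at most $2^{|A|}\le2^{h|U|}$ choices of $B_0$. This gives

$$\Big|\int G_A\,\mathrm d\mu_U^1\Big|\le(2^he^{\beta\Delta})^{|U|}\,Z\prod_{S\in I}e_S.$$

By independence, $\mathbb E\prod_Se_S^2\le\eta^{|I|}\le\eta^{|U|/(r^3\Delta^2)}$. Together with (4) and (6), this proves the lemma. ∎

We can now state the main result, in terms of the original model.

**Theorem 1 (Landmark Quadrature)** *For all $r,\Delta,\beta$ there is a constant $\kappa$ such that the following holds for every $(r,\Delta,\beta)$-model and every $N\ge1$. Algorithm 1 makes at most $\kappa mN$ non-adaptive reads and at most $N\kappa^m$ arithmetic operations, and*

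$$\mathbb E\hat Z=Z,\qquad\operatorname{Var}\hat Z\le\big(e^{(r+1)m/N}-1\big)Z^2.$$

*For $\epsilon,\delta\in(0,1/2]$, relative error $\epsilon$ is therefore achieved with probability at least $1-\delta$ from $\mathcal O(m^2\epsilon^{-2}\ln(1/\delta))$ non-adaptive reads.*

**Proof.** We continue to work in the modified model. Steps 1 and 3 need $\mathcal O(mN)$ label evaluations. In step 4, there are $e^{\mathcal O(m)}$ triples $(A,B,\xi)$. For each of them, the integral factorizes over the components, and component $\gamma$ contributes a sum of $ND^{|\gamma|}$ terms. This proves the cost bounds. For $A\ne\emptyset$ we have $\mathbb EF_A=0$, so Lemma 2 gives unbiasedness.

Consider $\mathbb E\hat Z^2=\sum_{A,A'}\mathbb E[F_AF_{A'}]$. If a component of one antichain is disjoint from the vertex set of the other, the term vanishes on averaging over the grid states in that component.

Otherwise, let $X=V(A)\cup V(A')$, and let $c(X)$ be the number of connected components of the graph induced on $X$. Each of them contains a component of $A$ and a component of $A'$. Cauchy-Schwarz, Lemma 3 and $\lambda\le1$ give

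$$|\mathbb E[F_AF_{A'}]|\le Z^2N^{-c(X)}\lambda^{|X|}.$$

A set $X$ contains at most $h|X|$ faces, so it arises from at most $4^{h|X|}$ pairs. The graph has degree at most $r\Delta$. Walking around a spanning tree shows that it has at most $n(r\Delta)^{2k}$ connected vertex sets of size $k$. By (4),

$$\frac{\mathbb E\hat Z^2}{Z^2}\le\sum_{X\subseteq V}\frac{(4^h\lambda)^{|X|}}{N^{c(X)}}\le\prod_{\substack{\gamma\ne\emptyset\\ \text{connected}}}\Big(1+\frac{(4^h\lambda)^{|\gamma|}}N\Big)\le\exp\Big(\frac nN\sum_{k\ge1}2^{-k}\Big)=e^{n/N}.$$

In terms of the original order $r$, we have $n\le(r+1)m$. With $N=\lceil8(r+1)m/\epsilon^2\rceil$, the relative variance is at most $\epsilon^2/4$. Chebyshev's inequality gives success probability $3/4$, and the median of $\mathcal O(\ln(1/\delta))$ runs gives $1-\delta$. ∎

## 4 APPROXIMATE ML ESTIMATION

The positions in Algorithm 1 do not depend on $\theta$. One set of positions can therefore be used for many models on the same structure.

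### 4.1 MARGINAL INFERENCE

**Corollary 1 (Clique Expectations)** *Let $g_1,\dots,g_k$ be known functions with values in $[0,1]$, each depending on the state of one clique. With probability at least $1-\delta$, all their expectations under the model can be estimated to within $\epsilon$ from $\mathcal O(m^2\epsilon^{-2}\ln(k/\delta))$ non-adaptive reads.*

**Proof.** Multiplying the relevant factor by $(1+g_i)/2$ gives an $(r,\Delta,\beta+\ln2)$-model whose partition function $Z_i$ satisfies $\mathbb E_\theta g_i=2Z_i/Z-1$. Apply Theorem 1 to $Z,Z_1,\dots,Z_k$ with range $\beta+\ln2$, accuracy $\epsilon/6$ and the same positions, and take a union bound. ∎

### 4.2 PARAMETER ESTIMATION

Let $\theta_C=\langle w,\phi_C\rangle$ with statistics $\phi_C:\mathcal X_C\to[-1,1]^p$ and $\|w\|_1\le\beta/2$. Given the empirical mean $\bar\phi$ of $\sum_C\phi_C$, the average log-likelihood is $L(w)=\langle w,\bar\phi\rangle-\ln Z(w)$. We need no closed-form integrals of the statistics, so the $k$-integrability assumption of SCCQ is not required.

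**Corollary 2 (Likelihood Error)** *Evaluating the statistics at $\mathcal O(m^2\epsilon^{-2}(p\ln(m/\epsilon)+\ln(1/\delta)))$ positions chosen in advance suffices to find $\hat w$ with $L(\hat w)\ge\max_wL(w)-4\epsilon$, with probability at least $1-\delta$.*

**Proof.** The parameter ball has an $(\epsilon/m)$-net in $\ell_1$ with at most $(1+\beta m/\epsilon)^p$ points. Theorem 1 and a union bound estimate $L$ to within $\epsilon$ on the whole net. Let $\hat w$ maximize the estimate. Estimation loses at most $2\epsilon$. Restricting to the net loses at most $2\epsilon$, because $L$ is $2m$-Lipschitz. ∎

## 5 LOWER BOUNDS

Three questions remain.

**Q1** Can adaptive reads, or a convenient structure, improve the rate?

**Q2** Is a single marginal cheaper than the partition function?

**Q3** Could better processing of the SCCQ samples achieve the same rate?

For the first two, we use a standard testing bound. Suppose that hidden entries of the factors are independently $1$ with probability $(1\pm\tau)/2$ and $e^{-\beta}$ otherwise, where $0<\tau\le1/2$. Each new entry contributes relative entropy $\tau\ln\frac{1+\tau}{1-\tau}\le3\tau^2$. By the chain rule and Pinsker's inequality, an adaptive test with $Q$ reads that identifies either sign with probability $2/3$ must have

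$$Q\ge\frac2{27\tau^2}.\tag{8}$$

**Theorem 2 (Optimality on Every Structure)** *Fix $r,\Delta,\beta$, let $m$ be sufficiently large, and let $\epsilon\le1/2$. Take any structure with these parameters, with finite state spaces, uniform $\nu$, and at least $t$ entries in every table. An algorithm that achieves relative error $\epsilon$ with probability $3/4$ on all such models needs $\Omega(\min\{mt,m^2/\epsilon^2\})$ reads. For tables of equal size, the optimal number of reads is thus*

$$\Theta(\min\{d,\ m^2/\epsilon^2\}).$$

**Proof.** Greedily choose $k\ge m/(r\Delta)$ disjoint cliques. Fill their factors with hidden entries as above, and set all other factors to $1$. Then $\ln Z$ is the sum of the logarithms of $k$ averages.

Put $c=1-e^{-\beta}$ and $c'=e^\beta-1$. Raising one entry in a factor with $t_i$ entries increases $\ln Z$ by between $c/t_i$ and $c'/t_i$. A monotone coupling shows that the means of $\ln Z$ under the two signs differ by at least $c\tau k$. By the Efron-Stein inequality, each variance is at most $c'^2k/(4t)$. So $\ln Z$ is within $2c'\sqrt{k/t}$ of its mean with probability at least $15/16$.

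Take $\tau=(5\epsilon+4c'\sqrt{k/t})/(ck)$, which is at most $1/2$ for large $m$. A successful run determines $\ln Z$ to within $2\epsilon$. Comparing its output with the midpoint of the two means identifies the sign with probability at least $3/4-1/16>2/3$. Now (8) gives the lower bound. The upper bound follows from Theorem 1, or from reading all $d$ entries. ∎

**Theorem 3 (One Marginal)** *Fix a sufficiently large $\beta$ and let $\epsilon$ be sufficiently small. On square grid graphs with vertex and edge factors and sufficiently large state spaces, there is a single-vertex event whose probability takes $\Omega(m^2/\epsilon^2)$ reads to estimate to within $\epsilon$ with probability $3/4$.*

**Proof.** A state is a pair $(\sigma,y)\in\{\pm1\}\times[q]$. Edge factors equal $1$ for equal spins $\sigma$ and $e^{-\beta}$ otherwise. A vertex factor has a hidden entry at each $(1,y)$ and equals $(1+e^{-\beta})/2$ at each $(-1,y)$. As $q\to\infty$, the law of the spins converges in probability to the ferromagnetic Ising model with uniform field

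$$\rho_\pm=\tfrac12\ln(1\pm\tau\tanh(\beta/2)).$$

Let $M=\sum_v\sigma_v$. At low temperature and zero field, the Peierls argument gives $\mathbb E_0M^2\ge c_0n^2$, with $c_0>0$ independent of $n$ (Griffiths, 1964). By spin symmetry,

$$\mathbb E_\rho M=\frac{\mathbb E_0[M\sinh(\rho M)]}{\mathbb E_0\cosh(\rho M)}.$$

This is nonpositive for $\rho\le0$, and at least $\rho c_0n^2/2$ for $0\le\rho\le1/n$.

Choose $\tau=\Theta(\epsilon/n)$ so that $\rho_+=10\epsilon/(c_0n)$. Then the two limiting values of $\mathbb P(\sigma_v=1)$ differ by at least $5\epsilon/2$ for some fixed vertex $v$. For large $q$, an estimate of this probability identifies the sign with probability $2/3$. Since $m=\Theta(n)$, the claim follows from (8). ∎

We turn to **Q3**. A *$D$-grid method* draws $N$ independent grids of width $D$ on $V$, reads every entry whose states come from a single grid, and reads nothing else. It may process this information in any way.

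SCCQ can be simulated by a $1$-grid method. Its tuple mass (Piatkowski and Morik, 2018, equations (3), (6) and (7)) gives a tuple of length $i$ exactly the law of $((C_1,x_{C_1}),\dots,(C_i,x_{C_i}))$, where $x$ is uniform and the $C_l$ are independent uniform cliques.

Our hard instances are parity systems that are locally satisfiable but globally far from satisfiable, a device from property testing (Bogdanov et al., 2002). We use the following result of Gallager (1963). There is a $\delta_0>0$ such that, for infinitely many even $k$, some matrix $H\in\mathbb F_2^{k\times k/2}$ has three ones in each row, six ones in each column, and no linear dependence among at most $\delta_0k$ rows.

**Theorem 4 (Independent Grids Do Not Suffice)** *For every $D$ there is a $\beta$ such that the following holds for infinitely many $m$. Any $D$-grid method that approximates $Z$ within a factor $2^{m/6}$ with probability $3/4$, on all finite-state $(2,6,\beta)$-models with $m$ cliques, needs $N>2^{m/3-2}$.*

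**Proof.** Use the bipartite graph of rows $i$ and columns $u$ of $H$. It has $m=3k$ edges. Choose $\alpha$ with $1/\alpha\in\mathbb N$ and $\alpha D\le4^{-1/\delta_0}$, and put $\beta=10\ln(16/\alpha)$.

For $b\in\mathbb F_2^k$, give each vertex $q$ equally likely states, where $q$ is a multiple of $4/\alpha$, and assign types to the states in the following proportions. A state of column $u$ carries a uniform bit $y_u$. A state of row $i$ is *active* with probability $\alpha$. Independently, it carries a uniform triple $(w_{iu})_{u\sim i}$ of parity $b_i$. The factor on edge $iu$ equals $1$ if the row state is active and $w_{iu}=y_u$, and equals $e^{-\beta}$ otherwise. Finally, rename the states of each vertex by an independent uniform permutation.

For $b=0$, the configurations with all rows active and all bits zero give $Z_0\ge(\alpha/4)^k2^{-k/2}$. The Hamming balls of radius $k/10$ around the vectors $Hy$ cover at most $2^{k/2}2^{0.47k}<2^k$ points. Choose $b$ outside them. Every configuration then has at least $k/10$ factors equal to $e^{-\beta}$, so $Z_b\le(\alpha/16)^k$. Hence $Z_0/Z_b\ge2^{3k/2}$, and a successful method distinguishes $0$ from $b$.

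In one grid, let $J$ be the set of rows with at least one active draw. Then

$$\mathbb P(|J|>\delta_0k)\le2^k(\alpha D)^{\delta_0k}\le2^{-k}.$$

Condition on an activity pattern with $|J|\le\delta_0k$. By linear independence, some $y^*$ satisfies $(Hy^*)_i=b_i$ for all $i\in J$. Add $y_u^*$ to every drawn bit $y_u$, and to $w_{iu}$ in every active draw. This maps the law of these bits under $0$ to their law under $b$, and it changes no entry. The entries of one grid therefore have total variation distance at most $2^{-k}$ between the two cases.

Except with probability $n(ND)^2/q$, no vertex draws the same state twice. On that event, the names of the drawn states are uniform distinct names, independent of the entries. The two complete views thus have distance at most $N2^{-k}+2n(ND)^2/q$. For $N\le2^{k-2}$ and large $q$, this is less than $1/2$, which rules out success probability $3/4$ in both cases. ∎

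Corresponding tables of the two models contain the same multiset of entries. Knowing $\|\theta\|_1$ and $\|\theta\|_\infty$, as SCCQ does, therefore does not help.

## 6 CONCLUSION

For bounded order, degree and potential range, a partition function can be approximated from $\mathcal O(m^2/\epsilon^2)$ entries chosen in advance. Up to a constant, this is what is already needed for $m$ unrelated integrals. Independent realizable tuples can be exponentially less informative than the same number of entries linked through shared landmarks.

The result has two limitations. First, evaluating the estimator takes time exponential in $m$. Polynomial time is impossible in this generality unless $\mathsf{NP}=\mathsf{RP}$, even for binary pairwise models (Sly and Sun, 2012).

Second, our constant $\kappa$ is a tower of exponentials whose height grows with $r$, so we make no claim of practical efficiency. Exponential dependence on $\beta\Delta$ is unavoidable. To see this, let $\Delta$ factors at one vertex equal $e^{-\beta}$, except possibly on a hidden random set of states of mass $e^{-\beta\Delta}$ where they equal $1$. For large $\beta\Delta$, the set nearly doubles $Z$, and detecting it takes $\Omega(e^{\beta\Delta})$ reads. Whether a singly exponential constant suffices remains open.
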